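# On the Gain from Time-Sharing in Capacity-Limited Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stable agents which draw a positive supply from a nonlinear, capacity-limited interconnection, under a constant demand that no constant input can meet. Agner and Rantzer showed that the equilibria of two anti-windup PI controllers minimize, among all equilibria, a weighted sum of the errors and the largest error respectively. We determine how much can be gained by not settling at an equilibrium. The gain is the factor by which time-varying inputs can increase the reduction in error, counted from zero supply.

When the controller has an equilibrium in shortage, the gain is at most 2 for the weighted sum, and at most $n$ for the largest error of $n$ equally weighted agents. Both constants are sharp. We then turn to district heating networks with one pump and static quadratic pressure losses. On trees nothing can be gained. On meshed networks with at most $n$ buildings, the worst-case gain for the largest error is $\Theta(\sqrt n)$, and it is $\Theta(\sqrt{\log n})$ if the buildings are identical. In particular, there are very large networks of identical pipes, valves and buildings where every equilibrium leaves some building almost unheated, while fast periodic valve switching keeps all buildings arbitrarily close to their setpoints.

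## 1 Introduction

This paper is about agents which compete for a resource that the network cannot deliver in full. A typical case is district heating in cold weather, where opening one valve lowers the pressure available to all other buildings.

Simple controllers are known to distribute such a shortage well. For linear M-matrix interconnections, the equilibrium of a decentralized anti-windup PI controller minimizes a weighted sum of the errors [2], and that of a rank-1 coordinated controller minimizes the largest error [3]. Agner and Rantzer [1] extended both statements to nonlinear interconnections. These results compare an equilibrium with other equilibria. In the linear case this is no restriction, since the average of any supply trajectory is itself a feasible constant supply. In the nonlinear case the agents may do better by taking turns.

That periodic operation can beat the best steady state is classical [5, 6], although in some bottleneck models it provably cannot [7]. In our setting, the question is how far the set of feasible supplies is from its convex hull. For district heating on trees, the set of feasible flows is convex [4]. Meshed networks belong to the theory of potential-based flows [8, 9], where the corresponding sets can fail to be convex, see [10] for gas networks. We know of no earlier result on the worst-case size of this failure. Our examples are related to the non-subadditivity of nonlinear harmonic measure on trees [11] and in the half-plane [12]. We share with these works the idea of iterating a nonlinear average.

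Our contribution is to determine how far the optimality guarantees of [1] can be improved by arbitrary control laws. The table lists the worst-case gains for plants with positive supply and an equilibrium in shortage, as defined in Section 2.

| Plants with at most $n\ge2$ agents | Weighted sum | Largest error |
|---|---|---|
| Interconnections of [1], equal weights | exactly $2$ | exactly $n$ |
| District heating, any graph | $\le 1.44$ | $\Theta(\sqrt n)$ |
| District heating, identical buildings | $\le 1.44$ | $\Theta(\sqrt{\log n})$ |
| District heating, trees | $1$ | $1$ |

The last row follows quickly from [1, 4] and is included for comparison. The main results are the two unbounded gains for district heating. Pressure losses are convex in the magnitude of the flow, so one might expect steady flows to use the pump best. We show that steady operation can need a pump pressure of order $n$ times that needed when two groups of buildings alternate, and that it never needs more than $n$ times.

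Section 2 defines the plants and the gain. Section 3 states the results, and Section 4 gives a small example. The proofs are in Section 5 and the Appendix, and Section 6 concludes.

### 1.1 Notation

Inequalities between vectors, including strict ones, hold element-wise. The vector of ones is $\mathbf 1$, the unit vectors are $e_k$, and $\operatorname{conv}$ is the convex hull. We write $[t]_+=\max(t,0)$ and $\phi(t)=\operatorname{sign}(t)\sqrt{|t|}$. The function $\operatorname{sat}$ is the projection onto the box $\mathcal S=\{v:\underline l\le v\le\overline l\}$, and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$.

## 2 Problem Formulation

We describe the general plant, then the district heating plants, and finally the quantity to be bounded.

### 2.1 Plant Description

As in [1], the errors $x\in\mathbb R^n$ obey

$$\dot x=-Ax+b(v)+w,\qquad v=\operatorname{sat}(u).\tag{1}$$

Here $A=\operatorname{diag}(a)$ with $a>0$, and $w$ is constant. We write $\mathcal B=b(\mathcal S)$.

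**Assumption 1** (Competition, from [1]). *The map $b$ is continuous, and there is $\eta>0$ such that for all distinct $v'\ge v$ in $\mathcal S$:*

*(i) $b_i(v')<b_i(v)$ if $v_i'=v_i$;*

*(ii) $\eta^\top b(v')>\eta^\top b(v)$.*

**Assumption 2** (Positive supply). *$b(v)>0$ for all $v\in\mathcal S$.*

Assumption 2 can always be arranged by moving a constant from $w$ to $b$. Its role is to fix the meaning of zero supply.

### 2.2 District Heating Plants

A network is a finite connected graph with a pump at node $0$, which remains connected when that node is removed. Nodes $1,\dots,n$ are buildings, and any other nodes are junctions. The supply and return sides are symmetric, so one edge represents a pair of pipes. Its conductance is $c_{kl}=c_{lk}>0$, and $c_{kl}=0$ if there is no edge. Conductances of parallel edges add.

The pump maintains a constant differential pressure $P>0$. Let $\pi_k$ be the part of it which is lost at node $k$, so that $\pi_0=0$. With quadratic losses, the net flow into node $k$ is

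$$L_k(\pi)=\sum_l c_{kl}\,\phi(\pi_k-\pi_l).$$

The flows $q_i$ through the buildings are determined by

$$L_i(\pi)=q_i\ \text{ at buildings},\qquad L_k(\pi)=0\ \text{ at junctions},\tag{2}$$

$$q_i=v_i\,\phi(P-\pi_i).\tag{3}$$

The input $v_i$ is the conductance of substation $i$, with limits $0<\underline l_i<\overline l_i$. It is an increasing function of the valve position used in [1], and nothing below depends on this parametrization.

A *district heating plant* is (1) with $b_i(v)=q_i(v)/\eta_i$, where $\eta_i>0$ is proportional to the heat capacity of building $i$. The buildings are *identical* if $a_i$, $\eta_i$ and $w_i$ do not depend on $i$.

For prescribed flows $q\ge0$, let $\pi(q)$ solve (2), and put

$$h_i(q)=\pi_i(q)+\frac{q_i^2}{\overline l_i^{\,2}},\qquad N(q)=\max_i\sqrt{h_i(q)},\qquad \mathcal Q=\{q\ge0: N(q)^2\le P\}.$$

Thus $N(q)^2$ is the pump pressure needed to deliver $q$ steadily. The following facts are of a standard kind [8, 9] and are proven in the Appendix.

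**Proposition 1.**

*(i) For $q\ge0$, (2) has a unique solution, and $\pi(q)\ge0$. The function $N$ is nondecreasing, and $N(tq)=tN(q)$ for $t\ge0$.*

*(ii) For $v>0$, (2)–(3) have a unique solution. Every district heating plant satisfies Assumptions 1 and 2 with its own vector $\eta$.*

*(iii) For $v\in\mathcal S$ we have $h_i(q(v))\le P$, with equality exactly when $v_i=\overline l_i$. Conversely, every positive $q\in\mathcal Q$ equals $q(v)$ for some $0<v\le\overline l$.*

### 2.3 Problem Description

The controllers of [1] have positive gains and use $u_i=-k_i^{\rm P}x_i-k_i^{\rm I}z_i$, with

$$\dot z_i=x_i+k_i^{\rm A}\operatorname{dz}_i(u)\quad\text{(decentralized)},\qquad \dot z_i=x_i+k^{\rm C}\mathbf 1^\top\operatorname{dz}(u)\quad\text{(coordinating)}.$$

We consider their *equilibria in shortage*, meaning those with $x^0\le0$ and $x^0<0$ respectively. Setting $\dot x=\dot z=0$ shows that, whatever the gains, these correspond exactly to the pairs $(x^0,v^0)$ with $Ax^0=b(v^0)+w$ and, respectively:

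**(D)** $x^0\le0$, and $v_i^0=\overline l_i$ whenever $x_i^0<0$;

**(C)** $x^0=-\rho\mathbf 1$ with $\rho>0$, and $v_k^0=\overline l_k$ for some $k$.

Define $J_1(x)=\sum_i\eta_ia_i|x_i|$ and $J_\infty(x)=\|x\|_\infty$. Theorems 2 and 3 of [1] state that, under Assumption 1, a pair satisfying (D) minimizes $J_1$, and a pair satisfying (C) minimizes $J_\infty$, among all equilibria of (1).

For each cost $J$ and its associated equilibrium, we compare

$$J^{\rm off}=J(A^{-1}w),\qquad J^0=J(x^0),\qquad J^*=\inf_{v(\cdot)}\ \liminf_{T\to\infty}\frac1T\int_0^TJ(x(t))\,dt.$$

The first value is the cost with zero supply. The infimum is over all measurable inputs with values in $\mathcal S$, so it covers centralized and model-based controllers of any kind. The ratio $J^0/J^*$ can be infinite already for two agents, see Section 4. We therefore compare reductions in cost, and define the *gain*

$$G=\frac{J^{\rm off}-J^*}{J^{\rm off}-J^0}\ \ge1.$$

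The denominator is positive, since (D) and (C) give respectively

$$J_1^{\rm off}-J_1^0=\eta^\top b(v^0),\qquad J_\infty^{\rm off}-J_\infty^0=\theta:=\max_i\frac{b_i(v^0)}{a_i}.\tag{4}$$

In district heating, the first quantity is the total delivered flow. If all buildings have the same setpoint and outdoor temperature, $\theta$ is the amount by which they are warmer than the outdoor air.

## 3 Main Results

We first ask what follows from the assumptions alone, and then what pipe networks can do.

### 3.1 General Interconnections

**Theorem 1** (Exact gains). *Let Assumptions 1 and 2 hold.*

*(i) Under (D), $G_1\le2$.*

*(ii) Under (C), $G_\infty\le R:=\sum_i\eta_ia_i\big/\min_i\eta_ia_i$.*

*For every $n\ge2$, $a>0$ and $\eta>0$, neither bound can be lowered.*

Hence the decentralized controller secures at least half of the cost reduction available to any controller. With equal weights $\eta_ia_i$, the coordinated equilibrium secures a fraction $1/n$, and no larger fraction can be guaranteed.

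### 3.2 District Heating Networks

The plants which make Theorem 1 sharp are artificial. Hydraulics impose bounds which hold for every graph and do not depend on the weights.

**Theorem 2** (Upper bounds). *Every district heating plant with $n$ buildings has the following properties.*

*(i) $\operatorname{conv}\mathcal Q\subseteq\sqrt n\,\mathcal Q$.*

*(ii) Under (C), $G_\infty\le\sqrt n$. If the buildings are also identical, then $G_\infty\le\sqrt{1+2\ln n}$.*

*(iii) Under (D), $G_1<1.44$.*

*(iv) If the graph is a tree, then $G_1=1$ under (D) and $G_\infty=1$ under (C).*

Both orders of growth in (ii) are attained, in the following strong sense.

**Definition 1.** *For $\gamma>1$, a $\gamma$-example is a district heating plant with $a=\mathbf 1$ and $w=-\mathbf 1$, such that (C) holds with $x^0=-(1-1/\gamma)\mathbf 1$ and $-w\in\operatorname{conv}\mathcal B$.*

In a $\gamma$-example, an unheated building has an error of size 1, and every equilibrium leaves some building with an error of size at least $1-1/\gamma$. By Lemma 1 below, periodic switching makes all errors arbitrarily small. Thus $J_\infty^*=0$ and $G_\infty=\gamma$. Meeting the demand with constant valve positions would require the pump pressure $\gamma^2P$.

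**Theorem 3** (Lower bound for general buildings). *For every $n\ge3$ there is a $\gamma$-example with $n$ buildings and*

$$\gamma>\sqrt{(n+5)/8}.$$

*Its errors can be made arbitrarily small by alternating between two valve settings.*

**Theorem 4** (Lower bound for identical buildings). *Let $m\ge3600$. Place a building at each of the $n=1+10+\dots+10^m$ nodes of the complete 10-ary tree of depth $m$, join every leaf to the pump, and give all pipes conductance 1. With suitable identical buildings, identical valves and pump pressure, this is a $\gamma$-example with*

$$\gamma\ge\frac{\sqrt{m+100}}{60}>\frac{\sqrt{\log_{10}n}}{60}.$$

**Remark 1.** These examples settle orders of growth and are not realistic designs. Theorem 3 uses many junctions and conductances on widely separated scales. The networks in Theorem 4 are astronomically large. The schedules use knowledge of the model, and they rely on the hydraulics being static, as in [1].

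## 4 Example - A Network with One Loop

The conclusion of Theorem 2(iv) fails already on a triangle. Take two buildings, with $c_{01}=c_{02}=3$, $c_{12}=1$ and $\overline l=(6,2)$. Substitution in (2) gives the following values.

| $\pi$ | $q$ | $N(q)$ |
|---|---|---|
| $(1,1)$ | $(3,3)$ | $\sqrt{13}/2$ |
| $(25,16)$ | $(18,9)$ | $\sqrt{145}/2$ |
| $(625,576)$ | $(82,65)$ | $\sqrt{6529}/2$ |

The demand $d=(82,65)$ equals $16\,(3,3)+\frac{17}9(18,9)$. Choose

$$\sqrt P=16\,N(3,3)+\tfrac{17}{9}N(18,9)<40.22.$$

Then $d$ is a convex combination of the first two flow vectors, each rescaled to have $N=\sqrt P$. However, $N(d)>40.4$. By Lemma 2 below, this gives a $\gamma$-example with $\gamma>1.004$. The gain is small, but $J^*=0$ for both costs, while every equilibrium has a positive cost.

## 5 Main Proofs

We begin with three auxiliary lemmas, continue with the upper bounds, and end with the constructions.

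### 5.1 Auxiliary Lemmas

These lemmas are proven in the Appendix. The first is the classical passage to relaxed steady states [5, 6].

**Lemma 1.** *For any norm $J$ and any initial state,*

$$J^*=\min_{y\in\operatorname{conv}\mathcal B}J\big(A^{-1}(y+w)\big).$$

*If $y=\sum_k\lambda_kb(v^k)$ is a convex combination, then spending time $\lambda_k\tau$ at $v^k$ in each period of length $\tau$ gives $\limsup_{t\to\infty}\|x(t)-A^{-1}(y+w)\|_\infty=O(\tau)$.*

Under (C) we have $A^{-1}(y+w)=-\rho\mathbf 1+A^{-1}(y-b(v^0))$. Lemma 1 and (4) therefore give

$$G_\infty\le1+\frac1\theta\max_{y\in\operatorname{conv}\mathcal B}\ \min_i\frac{y_i-b_i(v^0)}{a_i}.\tag{5}$$

The second lemma turns non-convexity of $\mathcal Q$ into an example.

**Lemma 2.** *Fix a network, $\overline l$ and $P$. Let $\bar q$ be a convex combination of $r$ positive vectors in $\mathcal Q$. Suppose that $0<d\le\bar q$ and $\gamma=N(d)/\sqrt P>1$. Then $a=\mathbf 1$, $w=-\mathbf 1$, $\eta=d$ and any sufficiently small $\underline l>0$ give a $\gamma$-example, in which $-w$ is a convex combination of $r$ points of $\mathcal B$.*

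The third lemma says that thin pipes do not disturb the thicker pipes which feed them. A *cascade* is a network whose nodes are relabelled $0,1,2,\dots$, with the pump first. Each node $k\ge1$ has a non-empty list $\operatorname{pa}(k)$ of earlier nodes, its parents, with repetitions allowed. It is joined to each parent by a pipe of conductance $\varepsilon^k$, and there are no other pipes.

**Lemma 3.** *In a cascade, withdraw the flow $\varepsilon^k\hat q_k$ at node $k$, where $\hat q\ge0$ is fixed and vanishes at junctions. As $\varepsilon\to0$, the solution of (2) converges to the unique solution of*

$$\hat\pi_0=0,\qquad\sum_{l\in\operatorname{pa}(k)}\phi(\hat\pi_k-\hat\pi_l)=\hat q_k\quad(k\ge1).\tag{6}$$

### 5.2 Upper Bound Proofs

*Proof of the bounds in Theorem 1.* Let $\mathcal I$ be any set of agents with $v_i^0=\overline l_i$. For $v\in\mathcal S$, let $v'=\min(v,v^0)$ element-wise. Then $v'\le v$, with equality on $\mathcal I$. Using in turn Assumption 1(i), Assumption 2 and Assumption 1(ii),

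$$\sum_{i\in\mathcal I}\eta_ib_i(v)\le\sum_{i\in\mathcal I}\eta_ib_i(v')\le\eta^\top b(v')\le\eta^\top b(v^0).$$

Consequently

$$\sum_{i\in\mathcal I}\eta_iy_i\le\eta^\top b(v^0)\qquad\text{for all }y\in\operatorname{conv}\mathcal B.\tag{7}$$

Under (D), take $\mathcal I=\{i:x_i^0<0\}$. Outside $\mathcal I$ we have $|w_i|=b_i(v^0)$, so

$$\sum_i\eta_i\big(|w_i|-|y_i+w_i|\big)\le\sum_{i\in\mathcal I}\eta_iy_i+\sum_{i\notin\mathcal I}\eta_ib_i(v^0)\le2\eta^\top b(v^0).$$

By Lemma 1 and (4), $G_1\le2$.

Under (C), take $\mathcal I=\{k\}$. Then (7) gives

$$\frac{y_k-b_k(v^0)}{a_k}\le\frac1{\eta_ka_k}\sum_{j\ne k}\eta_jb_j(v^0)\le(R-1)\theta,$$

and (5) gives $G_\infty\le R$. ∎

For Theorem 2, we show that the pressures at one operating point limit the flows at all others. The proof adapts the classical estimate of capacity through level sets [13, Ch. 2].

**Lemma 4.** *Let $q^0>0$. Number the buildings so that the values $H_i=h_i(q^0)$ are nonincreasing, and put $H_{n+1}=0$. Define $F_0=0$ and*

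$$F_j=\sum_{i\le j}q_i^0,\qquad s_j=\sum_{i=j}^n\frac{H_i-H_{i+1}}{F_i^2}>0.$$

*Then*

$$\sum_{j=1}^n(F_j^2-F_{j-1}^2)\,s_j=N(q^0)^2,\tag{8}$$

*and every $\bar q\in\operatorname{conv}\mathcal Q$ satisfies*

$$\sum_{i\le j}\bar q_i\le\sqrt{P/s_j},\qquad j=1,\dots,n.\tag{9}$$

*Proof.* Exchanging the order of summation turns the left side of (8) into $\sum_i(H_i-H_{i+1})=H_1$, which proves (8).

Fix $j$. It suffices to prove (9) for $q\in\mathcal Q$. Since $N$ is nondecreasing, we may also assume that $q_i=0$ for $i>j$. Write $Q=\sum_iq_i$.

Attach a new node $i'$ to each building $i$ by a pipe of conductance $\overline l_i$, and move the withdrawal to $i'$. The loss at $i'$ is then $h_i$. Let $\pi$ and $\pi^0$ be the losses caused by $q$ and $q^0$ on this extended graph. For any function $\psi$ on its nodes with $\psi_0=0$, summation by parts gives

$$\sum_{\{k,l\}}c_{kl}\,\phi(\pi_k-\pi_l)(\psi_k-\psi_l)=\sum_iq_i\psi_{i'},\tag{10}$$

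and likewise for $\pi^0,q^0$. Put $E(\psi)=\sum_{\{k,l\}}c_{kl}|\psi_k-\psi_l|^{3/2}$. Taking $\psi=\pi$ in (10) gives $E(\pi)\le PQ$.

Let $I_{kl}=[\min(\pi_k^0,\pi_l^0),\max(\pi_k^0,\pi_l^0))$. For $r\ge0$, apply (10) for $\pi^0$ to the indicator function of $\{k:\pi_k^0>r\}$. This gives

$$\sum_{\{k,l\}:\,r\in I_{kl}}c_{kl}|I_{kl}|^{1/2}=F(r):=\sum_{i:\,H_i>r}q_i^0.$$

Let $\sigma(r)=F(r)^{-2}$ on $[0,H_j)$ and $\sigma(r)=0$ elsewhere, and choose $\psi_k=\int_0^{\pi_k^0}\sigma$. Then $\psi_0=0$, and $\psi_{i'}=s_j$ for $i\le j$. By Hölder's inequality on each interval,

$$E(\psi)\le\sum_{\{k,l\}}c_{kl}|I_{kl}|^{1/2}\int_{I_{kl}}\sigma^{3/2}=\int_0^{H_j}F\sigma^{3/2}=\int_0^{H_j}F^{-2}=s_j.$$

Finally, Hölder's inequality in (10) gives

$$s_jQ\le E(\pi)^{1/3}E(\psi)^{2/3}\le(PQ)^{1/3}s_j^{2/3}.$$

Hence $s_jQ^2\le P$. ∎

*Proof of Theorem 2.* Let $q^0>0$ satisfy $N(q^0)^2=P$. Take $\bar q\in\operatorname{conv}\mathcal Q$ and put $\gamma=\min_i\bar q_i/q_i^0$. By (9), $\gamma^2s_j\le P/F_j^2$. Inserting this in (8), and using $1-t^2\le2\ln(1/t)$ for $0<t\le1$, we find

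$$\gamma^2\le\sum_{j=1}^n\Big(1-\frac{F_{j-1}^2}{F_j^2}\Big)\le\Gamma^2:=\min\Big\{n,\ 1+2\ln\frac{F_n}{F_1}\Big\}.\tag{11}$$

(i) If $\bar q>0$, take $q^0=\sqrt P\,\bar q/N(\bar q)$. Then (11) gives $N(\bar q)\le\sqrt{nP}$. For general $\bar q$, apply this to $(1-t)\bar q+tq'$ with a positive $q'\in\mathcal Q$. Monotonicity gives $(1-t)N(\bar q)\le\sqrt{nP}$, and we let $t\to0$.

(ii) Under (C), $q^0=q(v^0)$ has $N(q^0)^2=P$ by Proposition 1(iii). By (11), each $y\in\operatorname{conv}\mathcal B$ has an index with $y_i\le\Gamma b_i(v^0)$. Since $\Gamma\ge1$, (5) gives $G_\infty\le\Gamma$. For identical buildings, (C) makes all $q_i^0$ equal, so $F_n/F_1=n$.

(iii) Put $\Delta=J_1^0-J_1^*$ and $q^0=q(v^0)$. By (4), $G_1=1+\Delta/F_n$. We may assume $\Delta>0$, so that $x^0\ne0$. The buildings with $x_i^0<0$ have $H_i=P$, and we number them $1,\dots,k$. Let $\bar q$ be the average flow which attains $J_1^*$ in Lemma 1. For $j\ge k$,

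$$J_1^*\ge\sum_{i\le j}(-\eta_iw_i-\bar q_i)=J_1^0+F_j-\sum_{i\le j}\bar q_i.$$

Thus (9) gives $F_j+\Delta\le\sqrt{P/s_j}$. This also holds for $j<k$, since then $s_j=s_k$ and $F_j\le F_k$. By (8),

$$1\le\sum_j\frac{F_j^2-F_{j-1}^2}{(F_j+\Delta)^2}\le\int_0^{F_n}\frac{2t\,dt}{(t+\Delta)^2}=2\ln\Big(1+\frac{F_n}\Delta\Big)-\frac{2F_n}{F_n+\Delta}.$$

The integral decreases in $\Delta$. At $\Delta=0.44F_n$ it equals $2\ln\frac{36}{11}-\frac{25}{18}<0.99$. Hence $\Delta<0.44F_n$.

(iv) On a tree, $\pi_i(q)$ is a sum of squares of linear forms, one for each pipe on the path from the pump to $i$. Hence $\mathcal Q$ is convex, as observed in [4]. By Proposition 1(iii), every $y\in\operatorname{conv}\mathcal B$ is produced by a constant input once $\underline l$ is lowered sufficiently. Lowering $\underline l$ preserves (D), (C) and Assumption 1. The optimality theorems of [1] then give $J(A^{-1}(y+w))\ge J^0$, so $J^*=J^0$. ∎

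### 5.3 Lower Bound Proofs

*Proof of sharpness in Theorem 1.* Let $\mu_i=\eta_ia_i$, numbered so that $\mu_1$ is smallest. Note that $R\ge2$. For $M>R$ and $\beta\in\{0,1\}$, let $\mathcal S=[0,1]\times[0,M]^{n-1}$ and $b_i=a_i(g_i+M^{-2}\ell_i)$, where

$$g_1(v)=v_1\Big(\beta+\sum_{j\ge2}\frac{\mu_j}{\mu_1}[1-v_j]_+\Big),\qquad g_j(v)=v_j\quad(j\ge2),$$

$$\ell_i(v)=1+M+2v_i-\frac{\mu^\top v}{\mu^\top\mathbf 1}.$$

For $j\ne i$, the function $g_i$ is nonincreasing in $v_j$, and $\ell_i$ is strictly decreasing in $v_j$. The sum $\mu^\top g$ is nondecreasing in every variable because $0\le v_1\le1$, and $\mu^\top\ell$ equals $\mu^\top v$ plus a constant. Also $g\ge0$ and $1\le\ell_i\le1+3M$. Hence Assumptions 1 and 2 hold, and $M^{-2}\ell\to0$ uniformly as $M\to\infty$.

At $v^0=\mathbf 1$ we have $g=(\beta,1,\dots,1)$, and all $\ell_i$ are equal. For $1\le\lambda\le R$, spend a fraction $\lambda/M$ of the time at $(1,M,\dots,M)$ and the rest at $(1,0,\dots,0)$. As $M\to\infty$, the average of $A^{-1}b$ tends to $(\beta+R-1,\lambda,\dots,\lambda)$.

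For (i), take $\beta=0$, $\lambda=1$, $w_1=-(R-1)a_1$ and $w_j=-b_j(\mathbf 1)$ for $j\ge2$. Then (D) holds for large $M$, and

$$(J_1^{\rm off},J_1^0,J_1^*)\to\mu_1(R-1)\cdot(2,1,0).$$

For (ii), take $\beta=1$, $\lambda=R$ and $w=-Ra$. Then (C) holds for large $M$, and

$$(J_\infty^{\rm off},J_\infty^0,J_\infty^*)\to(R,R-1,0).$$

Thus $G_1\to2$ and $G_\infty\to R$. ∎

Theorem 3 rests on the fact that passive pipes can take a majority vote among three pressures. Let $\operatorname{mix}(p_1,p_2,p_3)$ be the unique $t$ with $\sum_k\phi(t-p_k)=0$. By (6), this is the limiting loss at a cascade junction with three parents. The function $\operatorname{mix}$ is continuous, symmetric and nondecreasing, and

$$\operatorname{mix}(\alpha p+\beta\mathbf 1)=\alpha\operatorname{mix}(p)+\beta\quad(\alpha,\beta\in\mathbb R),\qquad\operatorname{mix}(1,0,0)=\tfrac15.\tag{12}$$

Let $\mathcal F$ be the set of functions $\mathbb R^3\to\mathbb R$ built from the three coordinates by finitely many applications of $\operatorname{mix}$. Each of them is nondecreasing and satisfies the first identity in (12).

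**Lemma 5.** *For every $\delta>0$ there is $f\in\mathcal F$ with $0\le f(e_k)\le\delta$ for $k=1,2,3$.*

With linear pipes, these three values would always sum to 1.

*Proof.* Let $\mathcal K\subseteq[0,1]^3$ be the closure of $\{(f(e_1),f(e_2),f(e_3)):f\in\mathcal F\}$. We must show that $0\in\mathcal K$.

The set $\mathcal K$ is closed under element-wise application of $\operatorname{mix}$. By (12), it therefore contains $\frac45y+\frac15y'$ whenever it contains $y$ and $y'$. A closed set with this property is convex. It also contains $e_1,e_2,e_3$ and $\frac15\mathbf 1$, so its interior is non-empty.

Suppose that $0\notin\mathcal K$. A closed convex set with non-empty interior is the intersection of its tangent half-spaces, that is, of the supporting half-spaces at boundary points where the supporting hyperplane is unique [14, Theorem 18.8]. Hence there is such a boundary point $y$, with inner normal $\nu$, for which

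$$\nu^\top y'\ge\nu^\top y>0\qquad\text{for all }y'\in\mathcal K.\tag{13}$$

Taking $y'=e_k$ shows that $\nu>0$.

If $\nu^\top\xi>0$, then $y+t\xi\in\mathcal K$ for all small $t>0$. Otherwise the ray from $y$ in direction $\xi$ would miss the interior of $\mathcal K$, and separating the two would give a second supporting hyperplane at $y$. Apply this to

$$\xi^k=\operatorname{diag}(\nu)^{-1}\big(e_k-\tfrac14\mathbf 1\big),\qquad\nu^\top\xi^k=\tfrac14,\qquad k=1,2,3.$$

For small $t>0$, all three points $y+t\xi^k$ lie in $\mathcal K$. So does their element-wise mix, which by (12) is

$$y'=y+t\big(\tfrac15-\tfrac14\big)\operatorname{diag}(\nu)^{-1}\mathbf 1.$$

But $\nu^\top y'=\nu^\top y-3t/20$, which contradicts (13). ∎

We now chain such votes. Each stage contains two buildings, and passes on a substantial pressure loss only when both draw water at once.

*Proof of Theorem 3.* Let $K=\lfloor(n-1)/2\rfloor$ and $0<\delta<1$, and take $f$ from Lemma 5. We build a cascade, starting with a junction $O_0$ whose only parent is the pump. For $j=1,\dots,K$, add the following nodes.

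1. Two buildings $U_j$ and $V_j$, each with the single parent $O_{j-1}$.
2. One junction for each occurrence of $\operatorname{mix}$ in the formula $f(O_{j-1},U_j,V_j)$, whose parents are the nodes representing its three arguments. The junction representing the whole formula is called $O_j$.

Finally add the remaining one or two buildings, each with the single parent $O_K$. The graph stays connected when the pump is removed. A building with cascade label $k$ gets the upper valve limit $\varepsilon^k/\delta$.

Consider three flow vectors, given by their normalized withdrawals $\hat q$ as in Lemma 3.

| | all $U_j$ | all $V_j$ | last buildings |
|---|---|---|---|
| $d$ | $1$ | $1$ | $2$ |
| $q^1$ | $2$ | $\delta$ | $2$ |
| $q^2$ | $\delta$ | $2$ | $2$ |

All three are positive, and $d\le\frac12(q^1+q^2)$. We solve (6) stage by stage, writing $t$ for the loss at $O_{j-1}$.

For $d$, both $U_j$ and $V_j$ have loss $t+1$. The loss at $O_j$ is

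$$f(t,t+1,t+1)=t+1-f(e_1)\ge t+1-\delta.$$

The last buildings therefore have loss at least $K(1-\delta)+4$.

For $q^1$, monotonicity of $f$ bounds the loss at $O_j$ by

$$f(t,t+4,t+\delta^2)\le t+\delta^2+4f(e_2)\le t+5\delta.$$

The same holds for $q^2$, with $e_3$ in place of $e_2$. In both cases every building has loss at most $5K\delta+4$, and its valve adds at most $4\delta^2$ to $h_i$.

Set $P=\max\{N(q^1)^2,N(q^2)^2\}$, so that $q^1,q^2\in\mathcal Q$. By Lemma 3,

$$\liminf_{\varepsilon\to0}\frac{N(d)^2}{P}\ge\frac{K(1-\delta)+4}{4+5K\delta+4\delta^2}.$$

As $\delta\to0$, the right side tends to $1+K/4\ge(n+6)/8$. Choosing first $\delta$ and then $\varepsilon$ small gives $N(d)^2/P>(n+5)/8\ge1$. Lemma 2 with $r=2$ and Lemma 1 complete the proof. ∎

With identical pipes we cannot separate scales. Instead we use pressure profiles in which many small pressure drops are offset by a few large rises. Flow grows like the square root of the pressure difference, so such profiles carry a net flow without accumulating loss.

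*Proof of Theorem 4.* Take $\overline l=10\cdot\mathbf 1$, $\sqrt P=\frac{21}{20}$ and $d=\frac7{40}\mathbf 1$.

*Steady delivery.* By uniqueness and symmetry, $\pi(d)$ depends only on the depth. The $10^{j+1}$ pipes between depths $j+1$ and $j$ supply at least $10^j$ buildings, so each carries at least $\frac7{400}$ towards the root. Each pipe from the pump carries at least $\frac7{40}$. Adding the losses along a path from the pump to the root gives

$$\frac{N(d)}{\sqrt P}\ge\frac{20}{21}\cdot\frac7{400}\sqrt{m+100}=\frac{\sqrt{m+100}}{60}>1.\tag{14}$$

*A family of feasible flows.* Label the children of every non-leaf node by the digits $0,\dots,9$. For $\omega\in\{0,\dots,9\}^m$, call a node at depth $j\ge1$ *special* if its label is $\omega_j$. Give the root the value $t=1$. If a node has value $t$, give its special child the value $\min(1,\frac53t)$, and its other nine children the value $\frac{40}{41}t$. All values $t_i$ lie in $(0,1]$. Define

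$$\pi_i=t_i^2,\qquad\pi_0=0,\qquad q_i^\omega=L_i(\pi).$$

The terms of $L_i(\pi)$ are as follows.

- Each non-special child contributes $\frac9{41}t_i$.
- The special child contributes between $-\frac43t_i$ and $0$.
- The parent, if there is one, has value at most $\frac{41}{40}t_i$. It contributes between $-\frac9{40}t_i$ and $t_i$.
- At a leaf there are no children, and the pump contributes $t_i$.

Both $\frac{81}{41}-\frac43-\frac9{40}$ and $1-\frac9{40}$ exceed $\frac25$. Hence

$$\tfrac25t_i\le q_i^\omega\le3.\tag{15}$$

In particular $q^\omega>0$ and $\pi=\pi(q^\omega)$. Furthermore $h_i(q^\omega)\le1+\frac9{100}<P$, so $q^\omega\in\mathcal Q$.

*Their average.* Draw $\omega$ uniformly, and follow a fixed path from the root. Its nodes below the root are special independently, each with probability $\frac1{10}$. Let $Z_j\ge1$ be the reciprocal of the value at depth $j$. A non-special step multiplies $Z_j$ by $\frac{41}{40}$. A special step replaces it by $\max(1,\frac35Z_j)\le\frac35Z_j+\frac25$. Therefore

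$$\mathbb E Z_{j+1}\le\frac{393}{400}\,\mathbb EZ_j+\frac1{25}.$$

Since $Z_0=1$, induction gives $\mathbb EZ_j\le\frac{16}7$ at every depth. By Jensen's inequality, $\mathbb Et_i\ge\frac7{16}$ for every building. Now (15) gives $\mathbb Eq^\omega\ge\frac7{40}\mathbf 1=d$.

By (14), Lemma 2 applies with $\bar q=\mathbb Eq^\omega$. The buildings are identical because $d$ is parallel to $\mathbf 1$, and $\underline l$ can also be chosen parallel to $\mathbf 1$. ∎

## 6 Conclusion

We compared the equilibria in shortage of two anti-windup PI controllers with the best long-run performance of arbitrary inputs. The decentralized controller achieves at least half of the best possible cost reduction, and this constant is sharp. The coordinated equilibrium admits no guarantee independent of the network size, even for networks of quadratic pipes. There, the worst-case gain from time-sharing has order $\sqrt n$, and order $\sqrt{\log n}$ for identical buildings. On trees both equilibria are optimal among all inputs.

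Several questions remain. The two bounds of order $\sqrt n$ differ by a factor below $\sqrt8$, the logarithmic bounds differ by a much larger constant, and we do not claim that $1.44$ is sharp. It would be useful to bound the gain in terms of the number of loops, and to account for limits on valve speed. It is also open whether a scalable controller can find good schedules without a model.

## Appendix: Remaining Proofs

*Proof of Proposition 1.* We first establish a comparison principle. Let $\pi$ and $\pi'$ vanish at the pump, and suppose that $L_k(\pi')\ge L_k(\pi)$ at every $k\ne0$ where $\pi_k'\le\pi_k$. Then either $\pi'=\pi$, or $\pi_k'>\pi_k$ for all $k\ne0$.

Indeed, if the second alternative fails, $\pi-\pi'$ attains a nonnegative maximum at some $k\ne0$. At any such node, $L_k(\pi)\ge L_k(\pi')$ term by term. The hypothesis forces equality, so all neighbours of $k$ attain the maximum too. By connectivity this spreads to all nodes, including the pump. Hence $\pi=\pi'$.

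(i) On $\{\pi_0=0\}$, the function $E(\pi)=\sum_{\{k,l\}}c_{kl}|\pi_k-\pi_l|^{3/2}$ is differentiable and strictly convex, and grows superlinearly. Equation (2) characterizes the unique minimizer of $\frac23E(\pi)-\sum_iq_i\pi_i$. By comparison, $\pi(q)$ is nondecreasing in $q$, and so $\pi(q)\ge\pi(0)=0$. Uniqueness gives $\pi(tq)=t^2\pi(q)$. The claims about $N$ follow.

(ii) Equations (2)–(3) characterize the unique minimizer of $E(\pi)+\sum_iv_i|P-\pi_i|^{3/2}$. Suppose that $\max_k\pi_k\ge P$. Some maximizing node $k$ has a neighbour with smaller loss, so $L_k(\pi)>0$. But (2)–(3) give $L_k(\pi)\le0$. Hence $\pi<P\mathbf 1$, which gives $q>0$ and $\pi\ge0$. Since the solution is unique and bounded, it depends continuously on $v$.

Now let $v'\ge v$ be distinct, with losses $\pi'$ and $\pi$. At a building with $\pi_i'\le\pi_i$, (3) gives $q_i'\ge q_i$, so the comparison principle applies. The case $\pi'=\pi$ would give $q'=q$ and hence $v'=v$. Thus $\pi_k'>\pi_k$ for all $k\ne0$. Assumption 1(i) follows from (3). Assumption 1(ii) follows from $\eta^\top b=\sum_iq_i=\sum_kc_{0k}\phi(\pi_k)$.

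(iii) By (3), $P=\pi_i+q_i^2/v_i^2$, which proves the first claim. For the converse, take $v_i=q_i/\sqrt{P-\pi_i(q)}$. ∎

*Proof of Lemma 1.* Let $\bar x_T$ and $y_T$ be the averages of $x$ and $b(v)$ over $[0,T]$. Then $y_T$ lies in the compact set $\operatorname{conv}\mathcal B$, and

$$A\bar x_T=y_T+w-\frac{x(T)-x(0)}T.$$

The last term tends to zero because $x$ is bounded. By Jensen's inequality the average cost is at least $J(\bar x_T)$, so $J^*$ is at least the stated minimum.

For the periodic input, $\zeta(t)=\int_0^t(b(v(s))-y)\,ds$ is periodic and uniformly $O(\tau)$. The function $\chi=x-A^{-1}(y+w)-\zeta$ satisfies $\dot\chi=-A(\chi+\zeta)$. Hence $\limsup_{t\to\infty}|\chi_i(t)|\le\sup_t|\zeta_i(t)|$. This proves the second claim, and letting $\tau\to0$ gives equality in the first. ∎

*Proof of Lemma 2.* Multiply coordinate $i$ of each of the $r$ vectors by $d_i/\bar q_i\le1$. They remain positive, they remain in $\mathcal Q$ by monotonicity, and their convex combination is now $d$. The vector $q^0=d/\gamma$ satisfies $N(q^0)^2=P$.

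By Proposition 1(iii), these $r+1$ vectors are produced by positive inputs, and the input producing $q^0$ has a component at its upper limit. All these inputs lie in $\mathcal S$ when $\underline l$ is small enough. Since $b_i=q_i/d_i$, the convex combination gives the supply $\mathbf 1=-w$. The flow $q^0$ gives $x^0=-(1-1/\gamma)\mathbf 1$, which satisfies (C). ∎

*Proof of Lemma 3.* Let $\Phi(\pi)$ be the vector of the sums in (6). Its $k$th component depends only on $\pi_1,\dots,\pi_k$. It is continuous, and as a function of $\pi_k$ it is strictly increasing and onto $\mathbb R$. Solving node by node shows that $\Phi$ has a continuous inverse. This inverse is positively homogeneous of degree 2, so $\|\pi\|_\infty^{1/2}\le C\|\Phi(\pi)\|_\infty$ for some constant $C$.

Dividing the balance equation at node $k$ by $\varepsilon^k$ gives

$$\Phi(\pi)=\hat q+O\big(\varepsilon\|\pi\|_\infty^{1/2}\big).$$

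Hence $\pi$ stays bounded as $\varepsilon\to0$. Therefore $\Phi(\pi)\to\hat q$, and $\pi\to\Phi^{-1}(\hat q)=\hat\pi$. ∎
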